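\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem*{Theorem*}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clower}{\underline{c}}
\newcommand{\cupper}{\overline{c}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the minimax rates for\\
high-dimensional multi-reference alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

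\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a periodic function with $K$ Fourier frequencies
from $N$ randomly rotated copies in Gaussian noise of variance $\sigma^2$. For
Fourier magnitudes of order $k^{-\beta}$ with $0\le\beta<1/2$, Dou, Fan and Zhou
proved that, for large $N$, the minimax risk is of order $K^{4\beta}\sigma^6/N$
when $\sigma^2\gtrsim K^{1-2\beta}$ and of order $K\sigma^2/N$ when
$\sigma^2\lesssim K^{1-2\beta}/\log K$. We give a short proof of this theorem,
which also determines the risk in both regimes for every $N$. Both upper bounds
are reduced to separating two fixed signals by one invariant statistic. In high
noise the statistic is a cubic polynomial, and separation follows from a global
$\ell_2$ stability bound for the bispectrum. In low noise it is the maximal
correlation with a suitable template. The lower bounds follow from Assouad's
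lemma and a Poisson identity.
\end{abstract}

\tableofcontents

\section{Introduction}

In multi-reference alignment (MRA), one observes noisy copies of a signal, each
rotated by an unknown random angle, and wishes to recover the signal up to
rotation. The model isolates a basic difficulty of cryo-electron microscopy,
where the orientation of each imaged molecule is not observed. In fixed
dimension and high noise, the risk for generic signals grows as $\sigma^6$
\citep{perry2019}, and it can grow faster when some Fourier coefficients vanish
\citep{bandeira2020}.

The dependence on dimension was determined by \citet{dou2024} for continuous
MRA. Here the signal is a function on the circle with frequencies
$k=1,\ldots,K$, its Fourier magnitudes are of order $k^{-\beta}$, and the loss is
the squared $L^2$ distance after the best rotation. The purpose of this paper is
to give a simpler proof of their main theorem. Writing $\cR$ for the minimax
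risk from $N$ samples, we obtain it in the following form.

\begin{Theorem*}[Informal]
Let $\beta\in[0,\frac12)$, and let $N\ge1$ be arbitrary.
\begin{enumerate}[(a)]
\item (High noise) If $\sigma^2\gtrsim K^{1-2\beta}$, then
$\cR\asymp\min(K^{4\beta}\sigma^6/N,\;K^{1-2\beta})$.
\item (Low noise) If $\sigma^2\lesssim K^{1-2\beta}/\log K$, then
$\cR\asymp\min(K\sigma^2/N,\;K^{1-2\beta})$.
\end{enumerate}
\end{Theorem*}

\noindent The formal versions are Theorems \ref{thm:high} and \ref{thm:low}.
\citet{dou2024} assume $N\gtrsim K^{6\beta}\sigma^6\log K$ in (a) and
$N\gtrsim K^{1+2\beta}\sigma^2\log K$ in (b). Each of these thresholds exceeds,
by a factor of $K\log K$, the sample size at which the two terms of the minimum
meet.

The original proof takes more than forty pages, most of which analyze two
particular estimators. We use instead the classical principle of
\citet{lecam1973} and \citet{birge1983} that an estimator can be assembled from
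comparisons between pairs of parameters. Once a pair is fixed, the statistic
that compares them may depend on both signals. No pilot estimate is then needed,
and only scalar averages have to be controlled.

In high noise, \citet{dou2024} unwrap the phases of the empirical bispectrum and
solve a linear system. This calls for an $\ell_\infty$ stability bound, the
spectrum of the system, tail bounds for Gaussian chaos, and an expansion of the
complex logarithm to growing order. We never take the argument of an empirical
quantity. We show that a rescaled bispectrum, together with the power spectrum,
is bi-Lipschitz on the whole signal class with constants free of $K$. The key
step is Lemma \ref{lem:stability}, an $\ell_2$ stability bound of the kind whose
proof is left open in \citet[Remark 4.11]{dou2024}. It follows from Parseval's
identity on a well-chosen cyclic group.

In low noise, \citet{dou2024} study the maximum likelihood estimator. They
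localize it, and then bound the Hessian of the log-likelihood uniformly through a
Gaussian approximation to the posterior of each rotation. We use only the
statistic $h_t(y)=\max_\alpha\langle y,g(\alpha)t\rangle$, the best correlation
of a sample with the rotations of a template $t$. It is Lipschitz, so it
concentrates. Its mean differs from its noiseless value, but this bias is
harmless, because a comparison uses only the difference of two means. We bound
this difference from below by evaluating both maxima at the same angle (Lemma
\ref{lem:separation}).

For the lower bounds we keep the strategy of \citet{dou2024}, which is Assouad's
lemma on a hypercube of phases. A Poisson identity replaces their term-by-term
moment estimates and treats all $\beta$ at once.

Our estimators serve to determine the minimax risk. They use the constants
defining the signal class, and they are not computationally efficient. We do not
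reprove the separate guarantees for bispectrum inversion and maximum likelihood
in \citet[Theorems 4.1 and 5.2]{dou2024}. No result of that paper is used in our
proofs.

\subsection{Further related literature}

The selection rule in Section \ref{sec:prelim} is that of \citet{birge2006}.
The Le Cam--Birg\'e method was combined with moment comparisons by
\citet{doss2023} for high-dimensional finite Gaussian mixtures. The median of
means goes back to \citet{nemirovsky1983}, and was used for pairwise comparisons
by \citet{lugosi2020}.

Local stability of bispectrum inversion, with constants depending on the signal,
was shown by \citet{bendory2018}. Our global bound is a form of the linearity
test of \citet{blum1993}, whose Fourier analysis is due to \citet{bellare1996};
see \citet{gowers2017} for mean-square stability on general finite groups.
Extending an approximately additive function periodically from an interval is a
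known device in the theory of functional equations \citep{skof1983}.

The statistics $h_t$ are the max filters of \citet{cahill2022}. For noiseless
signals, \citet{qaddura2024} proves that generic families of max filters are
bi-Lipschitz for circle actions such as ours. We need separation after averaging
over noise, with constants free of $K$. For discrete cyclic shifts,
\citet{romanov2021} analyze template matching in high dimensions at the noise
scale $K/\log K$, and \citet{zheng2026} study Gaussian expectations of max
filters in fixed dimension.

\subsection{Outline}

Section \ref{sec:model} states the theorems. Section \ref{sec:prelim} reduces
estimation to pairwise comparisons. These comparisons are constructed for high
noise in Section \ref{sec:high} and for low noise in Section \ref{sec:low}.
Section \ref{sec:lower} treats the lower bounds. The lemmas of the last three
sections are proved in Appendices \ref{app:high}, \ref{app:low} and
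\ref{app:lower}.

\subsection{Notation}

Complex vectors and matrices carry the \emph{real} inner product
$\langle x,z\rangle=\operatorname{Re}\sum_j x_j\overline{z_j}$ and its norm
$\|\cdot\|$, so that $\C^K$ is identified with $\R^{2K}$. The letters $C,c$
denote positive constants that may change between occurrences. They depend only
on the parameters $\beta,\clower,\cupper$ below, and in high noise also on $c_0$.
We write $a\asymp b$ for $cb\le a\le Cb$. The Kullback--Leibler divergence is
$\KL$, and the Hamming distance is $H$.

\section{Model and main results}\label{sec:model}

Let $K\ge2$. We represent a signal by $\theta\in\C^K$, where the real and
imaginary parts of $\theta_k$ are its coefficients on the orthonormal cosine and
sine of frequency $k$. Rotation by an angle $\alpha$ is the isometry
\[
g(\alpha)\theta=(e^{ik\alpha}\theta_k)_{k=1}^K.
\]
The data are
\[
y^{(m)}=g(\alpha^{(m)})\theta+\sigma\eps^{(m)},\qquad m=1,\ldots,N,
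\]
where $\sigma>0$ is known, the $\alpha^{(m)}$ are uniform on $[-\pi,\pi)$, the
$\eps^{(m)}$ are standard Gaussian in $\R^{2K}$, and all of these are
independent. We write $p_\theta$ for the law of one sample $y$, and
$\P_\theta,\E_\theta$ for probability and expectation in this model. The loss is
\[
L(\theta',\theta)=d(\theta',\theta)^2,\qquad
d(\theta',\theta)=\min_\alpha\|\theta'-g(\alpha)\theta\|.
\]
Since the $g(\alpha)$ form a group of isometries, $d$ is symmetric and satisfies
the triangle inequality. For $\beta\in[0,\frac12)$ and $0<\clower\le\cupper$,
the signal class and its minimax risk are
\[
\Theta_\beta=\Big\{\theta\in\C^K:\ \clower k^{-\beta}\le|\theta_k|\le\cupper
k^{-\beta}\text{ for }k=1,\ldots,K\Big\},\qquad
\cR=\inf_{\hat\theta}\sup_{\theta^*\in\Theta_\beta}
\E_{\theta^*}[L(\hat\theta,\theta^*)].
\]

\begin{Theorem}[High noise]\label{thm:high}
Let $c_0>0$. For all $\sigma^2\ge c_0K^{1-2\beta}$ and all $N\ge1$,
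\[
\cR\asymp\min\left(\frac{K^{4\beta}\sigma^6}{N},\;K^{1-2\beta}\right).
\]
\end{Theorem}

\begin{Theorem}[Low noise]\label{thm:low}
There is a constant $C_1=C_1(\beta,\clower,\cupper)$ such that, for all
$\sigma^2\le K^{1-2\beta}/(C_1\log K)$ and all $N\ge1$,
\[
\cR\asymp\min\left(\frac{K\sigma^2}{N},\;K^{1-2\beta}\right).
\]
\end{Theorem}

\noindent As $K\log K\ge1$, the first term attains the minimum when
$N\ge K^{6\beta}\sigma^6\log K$ in Theorem \ref{thm:high}, and when
$N\ge K^{1+2\beta}\sigma^2\log K$ in Theorem \ref{thm:low}. These statements
therefore contain Theorems 2.1 and 2.2 of \citet{dou2024}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic identities and inequalities}

Comparison with an integral gives
\begin{equation}\label{eq:sum}
K^{1-2\beta}\le\sum_{k=1}^Kk^{-2\beta}\le\frac{K^{1-2\beta}}{1-2\beta}.
\end{equation}
Thus $\|\theta\|^2\asymp K^{1-2\beta}$ on $\Theta_\beta$, and the estimator
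$\hat\theta=0$ shows that
\begin{equation}\label{eq:trivial}
\cR\le CK^{1-2\beta}.
\end{equation}
We separate magnitudes $r,r'\ge0$ from phases by the identity
\begin{equation}\label{eq:polar}
|r'e^{i\phi'}-re^{i\phi}|^2=(r'-r)^2+rr'\,|e^{i(\phi'-\phi)}-1|^2.
\end{equation}

A function $h$ on $\C^K$ is \emph{invariant} if $h(g(\alpha)x)=h(x)$ for all
$\alpha$ and $x$. In that case, for $y\sim p_\theta$, the variable $h(y)$ has the
law of $h(\theta+\sigma\eps)$. Here and below, $\eps$ is a standard Gaussian
vector. We use three textbook facts, which hold in every dimension.
\begin{enumerate}
\item[(G1)] If $h$ is $1$-Lipschitz, then
$\P[|h(\eps)-\E h(\eps)|>s]\le2e^{-s^2/2}$ for all $s>0$
\citep[Theorem 5.6]{blm2013}.
\item[(G2)] For unit vectors $t_1,\ldots,t_n$, we have
$\E\max_j|\langle\eps,t_j\rangle|\le\sqrt{2\log(2n)}$
\citep[Section 2.5]{blm2013}.
\item[(G3)] If $h$ is a real polynomial of degree at most $3$, then
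$(\E[h(\eps)^4])^{1/2}\le27\,\E[h(\eps)^2]$ \citep[Chapter 5]{janson1997}.
\end{enumerate}

\subsection{Reduction to pairwise comparisons}

Both upper bounds rest on the following version of the Le Cam--Birg\'e argument.

\begin{Proposition}\label{prop:pairs}
Let $\delta>0$ and $\kappa\in(0,1]$. Suppose that for each pair
$\theta,\theta'\in\Theta_\beta$ with $d(\theta,\theta')>0$, there are a function
$F:\Theta_\beta\to\R$ and a statistic $\hat F$ of the $N$ samples such that
\begin{enumerate}[(i)]
\item $|F(\eta)-F(\eta')|\le d(\eta,\eta')$ for all $\eta,\eta'\in\Theta_\beta$;
\item $|F(\theta)-F(\theta')|\ge\kappa\,d(\theta,\theta')$;
\item $\P_\eta[|\hat F-F(\eta)|>x\delta]\le x^{-4K}$ for all
$\eta\in\Theta_\beta$ and $x>0$.
\end{enumerate}
Then $\cR\le C\delta^2/\kappa^4$ for a universal constant $C$.
\end{Proposition}

\begin{proof}
Let $\cT$ be a maximal subset of $\Theta_\beta$ whose points have pairwise
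distances $d>\delta$. For $x\ge1$, at most $(3x)^{2K}$ points of $\cT$ lie within
distance $x\delta$ of a given point. Indeed, each can be rotated into the
Euclidean ball of radius $x\delta$ about that point. The rotated points are still
$\delta$-separated, so comparing volumes bounds their number by $(1+2x)^{2K}$.
In particular, $\cT$ is finite.

For each unordered pair of points of $\cT$, fix $(F,\hat F)$ as in the
hypothesis. Say that the point whose value of $F$ is closer to $\hat F$
\emph{beats} the other, with ties broken by a fixed order. Let $M(\theta)$ be the
largest distance from $\theta$ to a point that beats it, or $0$ if there is none.
Our estimator $\hat\theta$ is the first minimizer of $M$ over $\cT$.

By maximality, some $\theta_0\in\cT$ has $d(\theta_0,\theta^*)\le\delta$. If
$\hat\theta\ne\theta_0$, then one of these two points beats the other. Hence
\[
d(\hat\theta,\theta_0)\le\max\big(M(\hat\theta),M(\theta_0)\big)=M(\theta_0).
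\]
Set $A=96/\kappa^2$, and let $x\ge A$. If a given $\theta\in\cT$ with
$d(\theta,\theta_0)>x\delta$ beats $\theta_0$, then (ii) gives
$|\hat F-F(\theta_0)|>\kappa x\delta/2$ for this pair. Then (i) gives
$|\hat F-F(\theta^*)|>\kappa x\delta/2-\delta\ge\kappa x\delta/4$, which by (iii)
has probability at most $(4/(\kappa x))^{4K}$. Summing over the shells
$2^jx\delta<d(\theta,\theta_0)\le2^{j+1}x\delta$, we get
\[
\P_{\theta^*}[M(\theta_0)>x\delta]
\le\sum_{j\ge0}(6\cdot2^jx)^{2K}\Big(\frac{4}{\kappa2^jx}\Big)^{4K}
=\sum_{j\ge0}\Big(\frac{A}{2^jx}\Big)^{2K}\le2\Big(\frac Ax\Big)^4.
\]
Integration yields $\E_{\theta^*}[M(\theta_0)^2]\le3A^2\delta^2$, and
$d(\hat\theta,\theta^*)\le M(\theta_0)+\delta$ finishes the proof.
\end{proof}

\section{Moment-based estimator}\label{sec:high}

In this section we verify the hypotheses of Proposition \ref{prop:pairs} in high
noise, using moments of orders two and three. The two lemmas are proved in
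Appendix \ref{app:high}.

For $x\in\C^K$ and $1\le l\le K$, set $\tilde x_l=l^\beta x_l$ and
$\tilde x_{-l}=l^\beta\overline{x_l}$. Define $S(x)\in\C^{K\times K}$ by
\[
S_{kk}(x)=k^\beta|x_k|^2,\qquad
S_{kl}(x)=K^{-1/2}\,x_k\,\tilde x_{-l}\,\tilde x_{l-k}\quad(k\ne l).
\]
The diagonal is a rescaled power spectrum. Each other entry is a positive
multiple of a bispectrum monomial $x_{a+b}\overline{x_a}\,\overline{x_b}$ or of
its conjugate, with $a,b\ge1$. In particular, $S$ is invariant.

\subsection{Stability of the bispectrum}

If two signals have nearly the same bispectrum, then the ratios $u_k$ of their
phases nearly satisfy $u_k=u_lu_{k-l}$. The next lemma says that such a sequence
is close to $e^{ik\alpha}$ for some $\alpha$. It needs no smallness assumption.

\begin{Lemma}\label{lem:stability}
Let $u_1,\ldots,u_K$ be complex numbers of modulus one, and set $u_0=1$ and
$u_{-k}=\overline{u_k}$. Then
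\[
\min_\alpha\sum_{k=1}^Kk^{-2\beta}|u_k-e^{ik\alpha}|^2
\le\frac{30}{(1-2\beta)K}\sum_{k,l=1}^Kk^{-2\beta}|u_k-u_lu_{k-l}|^2.
\]
\end{Lemma}

\noindent The idea is to pick an index $n\ge K/2$ at which the relations
$u_n=u_lu_{n-l}$ are most accurate, and to rotate so that $u_n=1$. The sequence
is then nearly $n$-periodic, and Fourier analysis on $\Z/n\Z$ applies.

\begin{Corollary}\label{cor:bilip}
For all $\theta,\theta'\in\Theta_\beta$, we have
$\|S(\theta')-S(\theta)\|\asymp d(\theta,\theta')$.
\end{Corollary}

\begin{proof}
Write $\theta_k=r_ke^{i\phi_k}$, $\theta_k'=r_k'e^{i\phi_k'}$,
$u_k=e^{i(\phi_k'-\phi_k)}$ and $T=S(\theta')-S(\theta)$. On the diagonal,
\[
|T_{kk}|=k^\beta(r_k+r_k')|r_k'-r_k|\asymp|r_k'-r_k|.
\]
For $k\ne l$, both $S_{kl}(\theta')$ and $S_{kl}(\theta)$ have modulus of order
$K^{-1/2}k^{-\beta}$, and the ratio of their phases is $u_ku_{-l}u_{l-k}$. So
(\ref{eq:polar}) gives $|T_{kl}|^2\ge cK^{-1}k^{-2\beta}|u_k-u_lu_{k-l}|^2$.
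The terms with $k=l$ in Lemma \ref{lem:stability} vanish. That lemma and
(\ref{eq:polar}) therefore give
\[
\|T\|^2\ge c\left(\sum_k(r_k'-r_k)^2
+\min_\alpha\sum_kr_kr_k'|u_k-e^{ik\alpha}|^2\right)=c\,d(\theta,\theta')^2.
\]

For the reverse bound, rotate $\theta'$ so that $\Delta=\theta'-\theta$ has norm
$d(\theta,\theta')$. Then $|T_{kk}|\le C|\Delta_k|$. For $k\ne l$, changing one
factor at a time gives
\[
|T_{kl}|^2\le\frac CK\Big(|\Delta_k|^2
+k^{-2\beta}K^{2\beta}\big(|\Delta_l|^2+|\Delta_{|l-k|}|^2\big)\Big).
\]
Summing over $l$, and then over $k$ using (\ref{eq:sum}), shows that
$\|T\|^2\le C\|\Delta\|^2$.
\end{proof}

\subsection{The risk bound}

The only distributional property of $S(y)$ that we need is a second moment
bound in each direction.

\begin{Lemma}\label{lem:variance}
Suppose $\sigma^2\ge c_0K^{1-2\beta}$. For $U\in\C^{K\times K}$ with $\|U\|\le1$,
let $h(y)=\langle U,S(y)-\E S(\sigma\eps)\rangle$. Then for all
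$\eta\in\Theta_\beta$,
\[
\E_\eta[h(y)]=\langle U,S(\eta)\rangle,\qquad
\E_\eta[h(y)^2]\le CK^{4\beta-1}\sigma^6.
\]
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:high}, upper bound]
In view of (\ref{eq:trivial}), we must show $\cR\le CK^{4\beta}\sigma^6/N$. If
$N<4K$, this also follows from (\ref{eq:trivial}), because then
$K^{4\beta}\sigma^6/N\ge c_0^3K^{2-2\beta}/4$. Assume $N\ge4K$.

Given a pair $\theta,\theta'$ with $d(\theta,\theta')>0$, set
\[
U=c_1\frac{S(\theta')-S(\theta)}{\|S(\theta')-S(\theta)\|},\qquad
F(\eta)=\langle U,S(\eta)\rangle.
\]
By Corollary \ref{cor:bilip}, conditions (i) and (ii) of Proposition
\ref{prop:pairs} hold for suitable constants $c_1,\kappa\in(0,1]$.

Form $4K$ disjoint blocks of $\lfloor N/(4K)\rfloor\ge N/(8K)$ samples each, and
average the function $h$ of Lemma \ref{lem:variance} over each block. Under
$\P_\eta$, these averages are independent, with mean $F(\eta)$ and variance at
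most $\delta^2/4$, where $\delta^2=CK^{4\beta}\sigma^6/N$. Let $\hat F$ be their
median. If $|\hat F-F(\eta)|>x\delta$, then at least $2K$ of the averages deviate
from $F(\eta)$ by more than $x\delta$. By Chebyshev's inequality, this has
probability at most $\binom{4K}{2K}(2x)^{-4K}\le x^{-4K}$. So (iii) holds, and
Proposition \ref{prop:pairs} gives $\cR\le C\delta^2$.
\end{proof}

\section{Max-filter estimator}\label{sec:low}

In this section we construct the comparisons for low noise. The two lemmas are
proved in Appendix \ref{app:low}. For a template $t\in\C^K$, define
\[
h_t(y)=\max_\alpha\langle y,g(\alpha)t\rangle,\qquad
F_t(\eta)=\E_\eta[h_t(y)]=\E[h_t(\eta+\sigma\eps)].
\]
Both functions are invariant and $\|t\|$-Lipschitz. Consequently
\begin{equation}\label{eq:Flip}
|F_t(\eta)-F_t(\eta')|\le\|t\|\,d(\eta,\eta').
\end{equation}

\subsection{Separation of two signals}

Let $Jx=(ikx_k)_{k=1}^K$ be the derivative of $g(\alpha)x$ at $\alpha=0$. The map
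$J$ is skew-symmetric. Define also
\[
q(\alpha)=\min(1,K^2\alpha^2),\qquad
W_t=\max_\alpha|\langle\eps,g(\alpha)t\rangle|.
\]
The first lemma says that rotating a signal lowers its normalized correlation
with itself by at least a multiple of $q(\alpha)$, while correlations with
directions normal to an orbit change by at most a multiple of $q(\alpha)$. It
also bounds the noise.

\begin{Lemma}\label{lem:geometry}
There is a constant $\gamma=\gamma(\beta,\clower,\cupper)\in(0,1]$ such that the
following hold for all $|\alpha|\le\pi$.
\begin{enumerate}[(a)]
\item If $w=\theta/\|\theta\|$ with $\theta\in\Theta_\beta$, then
$\langle w,w-g(\alpha)w\rangle\ge4\gamma\,q(\alpha)$.
\item If $\langle x,Jz\rangle=0$, then
$|\langle x,z-g(\alpha)z\rangle|\le2\|x\|\|z\|\,q(\alpha)$.
\item For every $t\in\C^K$, $\E[W_t]\le C\|t\|\sqrt{\log K}$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{lem:separation}
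There are constants $C_1>0$ and $\kappa\in(0,1]$, depending only on
$\beta,\clower,\cupper$, with the following property. If
$\sigma^2\le K^{1-2\beta}/(C_1\log K)$, then for all
$\theta,\theta'\in\Theta_\beta$ there is a template with $\|t\|\le1$ and
\[
|F_t(\theta')-F_t(\theta)|\ge\kappa\,d(\theta,\theta').
\]
\end{Lemma}

\noindent For distant signals, one of the two serves as the template. For nearby
signals $\theta'=\theta+\rho v$, we take $t$ proportional to
$\theta/\|\theta\|+\gamma v$. The first summand holds the maximizing angle near
$0$, and the second detects the displacement. The error caused by the noise is
then proportional to $\rho$, so the bound holds at arbitrarily small distances.

\subsection{The risk bound}

\begin{proof}[Proof of Theorem \ref{thm:low}, upper bound]
Given a pair $\theta,\theta'$, take $t$ from Lemma \ref{lem:separation}. Set
$F=F_t$ and $\hat F=N^{-1}\sum_mh_t(y^{(m)})$. Conditions (i) and (ii) of
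Proposition \ref{prop:pairs} are (\ref{eq:Flip}) and Lemma \ref{lem:separation}.

Under $\P_\eta$, the statistic $\hat F$ has the law of
$N^{-1}\sum_mh_t(\eta+\sigma\eps^{(m)})$. This is a $(\sigma/\sqrt N)$-Lipschitz
function of a standard Gaussian vector in $\R^{2KN}$, and its mean is $F(\eta)$.
Put $\delta^2=8K\sigma^2/N$. By (G1) and the inequality $e^{x^2}\ge2x$,
\[
\P_\eta[|\hat F-F(\eta)|>x\delta]\le2e^{-4Kx^2}\le2(2x)^{-4K}\le x^{-4K}.
\]
So (iii) holds, and $\cR\le CK\sigma^2/N$. Together with (\ref{eq:trivial}), this
is the claimed bound.
\end{proof}

\section{Minimax lower bounds}\label{sec:lower}

As in \citet{dou2024}, we fix all magnitudes and perturb the phases of the upper
half of the frequencies,
\[
I=\{\lceil K/2\rceil+1,\ldots,K\}.
\]
We use Assouad's lemma \citep[Lemma 2]{cai2012}, combined with Pinsker's
inequality, in the following form. Suppose that signals
$\theta^\tau\in\Theta_\beta$, indexed by $\tau\in\{0,1\}^I$, satisfy
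$L(\theta^\tau,\theta^{\tau'})\ge aH(\tau,\tau')$ for all $\tau,\tau'$, and
$\KL(p_{\theta^\tau}\|p_{\theta^{\tau'}})\le1/(2N)$ whenever $H(\tau,\tau')=1$.
Then
\begin{equation}\label{eq:assouad}
\cR\ge a|I|/16.
\end{equation}

The two hypotheses are supplied by the next lemmas, which are proved in Appendix
\ref{app:lower}. In both, $\theta$ has magnitudes $r_1\ge\cdots\ge r_K>0$. The
first says that the unperturbed frequencies fix the rotation.

\begin{Lemma}\label{lem:anchor}
If $\theta'_j=\theta_j$ for all $j\notin I$, then
$d(\theta,\theta')\ge\|\theta-\theta'\|/4$.
\end{Lemma}

\begin{Lemma}\label{lem:KL}
Let $\theta'$ be obtained from $\theta$ by multiplying one coordinate $k\in I$ by
$e^{i\phi}$, where $\phi\in\R$. Set $\Lambda=\|\theta\|^2/\sigma^2$. Then
\[
\KL(p_\theta\|p_{\theta'})\le\frac{r_k^2\phi^2}{\sigma^2}\,B,\qquad
B=\min\left(1,\;\frac{\Lambda^2e^{3\Lambda/2}}{K}\right).
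\]
\end{Lemma}

\begin{proof}[Proof of Theorems \ref{thm:high} and \ref{thm:low}, lower bounds]
For $\phi\in(0,1]$ and $\tau\in\{0,1\}^I$, define $\theta^\tau\in\Theta_\beta$ by
$\theta^\tau_k=\clower k^{-\beta}e^{i\phi\tau_k}$, with $\tau_k=0$ for
$k\notin I$. These signals share the values of $\Lambda$ and $B$, and
$\Lambda\asymp K^{1-2\beta}/\sigma^2$. Lemma \ref{lem:anchor} gives
$L(\theta^\tau,\theta^{\tau'})\ge cK^{-2\beta}\phi^2H(\tau,\tau')$. Lemma
\ref{lem:KL} bounds the divergence between neighbors by
$CK^{-2\beta}\phi^2B/\sigma^2$. This is at most $1/(2N)$ if
$\phi^2=\min(1,cK^{2\beta}\sigma^2/(NB))$ with $c$ small enough. Since
$|I|\ge K/3$, (\ref{eq:assouad}) yields
\[
\cR\ge c\min\left(\frac{K\sigma^2}{NB},\;K^{1-2\beta}\right).
\]
The bound $B\le1$ gives Theorem \ref{thm:low}. If $\sigma^2\ge c_0K^{1-2\beta}$,
then $\Lambda\le C$, so $B\le CK^{1-4\beta}/\sigma^4$. This gives Theorem
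\ref{thm:high}.
\end{proof}

\appendix

\section{Proofs for moment-based estimation}\label{app:high}

\begin{proof}[Proof of Lemma \ref{lem:stability}]
Let $D_k=\sum_{l=1}^K|u_k-u_lu_{k-l}|^2$ and $D=\sum_{k=1}^Kk^{-2\beta}D_k$.
Choose $n$ to minimize $D_n$ among the integers in $[K/2,K]$. There are at least
$K/2$ such integers, so
\begin{equation}\label{eq:goodrow}
K^{1-2\beta}D_n\le2D.
\end{equation}
Replacing every $u_j$ by $u_je^{-ij\omega}$, for a fixed $\omega\in\R$, changes
neither the $D_k$ nor the left side of the lemma. We may thus assume $u_n=1$, so
that $D_n=\sum_{l=1}^K|u_l-u_{l-n}|^2$.

Let $(z_j)_{j\in\Z}$ be the $n$-periodic sequence with $z_j=u_j$ for
$1\le j\le n$. For $1\le l\le n$ we have $u_l=z_{l-n}$. For $n<l\le K$ we have
$u_{l-n}=z_l$, because $K\le2n$. Hence
\begin{equation}\label{eq:periodic}
\sum_{j=1-n}^K|u_j-z_j|^2=D_n.
\end{equation}
Fix $k\in\{1,\ldots,K\}$. We have
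$\sum_{l=0}^{n-1}|u_ku_{-l}-u_{k-l}|^2\le D_k$, since the term $l=0$ vanishes and
the others are terms of $D_k$. The indices $-l$ and $k-l$ in this sum lie in
$[1-n,K]$. By (\ref{eq:periodic}) and the triangle inequality in $\C^n$,
\begin{equation}\label{eq:shift}
\sum_{l=0}^{n-1}|u_kz_{-l}-z_{k-l}|^2
\le\big(\sqrt{D_k}+2\sqrt{D_n}\big)^2\le5(D_k+D_n).
\end{equation}

Expand $z_j=\sum_\alpha b_\alpha e^{ij\alpha}$, where $\alpha$ runs over the $n$
multiples of $2\pi/n$ in $[0,2\pi)$. By Parseval's identity,
$\sum_\alpha|b_\alpha|^2=1$, and the left side of (\ref{eq:shift}) equals
$n\sum_\alpha|b_\alpha|^2|u_k-e^{ik\alpha}|^2$. Multiply (\ref{eq:shift}) by
$k^{-2\beta}/n$ and sum over $k$. Using $n\ge K/2$, (\ref{eq:sum}) and
(\ref{eq:goodrow}), we obtain
\[
\sum_\alpha|b_\alpha|^2\sum_{k=1}^Kk^{-2\beta}|u_k-e^{ik\alpha}|^2
\le\frac{10}{K}\left(D+\frac{K^{1-2\beta}D_n}{1-2\beta}\right)
\le\frac{30D}{(1-2\beta)K}.
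\]
The left side is an average over $\alpha$, so it is at least the minimum.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:variance}]
By invariance we may take $y=\eta+\sigma\eps$. Its coordinates are independent,
with $\E[y_a]=\eta_a$, $\E[y_a^2]=\eta_a^2$ and
$\E[|y_a|^2]=|\eta_a|^2+2\sigma^2$. Thus each monomial
$y_{a+b}\overline{y_a}\,\overline{y_b}$ is unbiased, including when $a=b$. It
follows that $\E S(y)=S(\eta)+\E S(\sigma\eps)$, which is the first claim.

For the second claim, consider first pure noise, and put
$Z=S(\sigma\eps)-\E S(\sigma\eps)$. Then $\E|Z_{kl}|^2\le CK^{4\beta-1}\sigma^6$
for $k\ne l$, and
\[
\E|Z_{kk}|^2\le4K^{2\beta}\sigma^4\le(4/c_0)K^{4\beta-1}\sigma^6.
\]
The phases of the $\eps_a$ are independent, uniform, and independent of the
magnitudes. Averaging over them shows that the monomials
$\eps_{a+b}\overline{\eps_a}\,\overline{\eps_b}$ with $a\le b$, together with
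their conjugates, are orthogonal in complex $L^2$ to one another and to every
$Z_{kk}$. Each of these monomials occurs in at most two entries of $Z$. The
$Z_{kk}$ are independent and centered. Therefore
\[
\E[h(\sigma\eps)^2]\le\E\Big|\sum_{k,l}\overline{U_{kl}}Z_{kl}\Big|^2
\le2\sum_{k,l}|U_{kl}|^2\,\E|Z_{kl}|^2\le CK^{4\beta-1}\sigma^6.
\]
For general $\eta$, a change of measure, Cauchy--Schwarz and (G3) give
\begin{align*}
\E[h(\eta+\sigma\eps)^2]
&=\E\Big[h(\sigma\eps)^2\,
e^{\langle\eta,\eps\rangle/\sigma-\|\eta\|^2/(2\sigma^2)}\Big]\\
&\le\big(\E[h(\sigma\eps)^4]\big)^{1/2}e^{\|\eta\|^2/(2\sigma^2)}
\le27\,e^{\|\eta\|^2/(2\sigma^2)}\,\E[h(\sigma\eps)^2].
\end{align*}
Finally, $\|\eta\|^2/\sigma^2\le C$ by (\ref{eq:sum}) and the assumption on
$\sigma$.
\end{proof}

\section{Proofs for max-filter estimation in low noise}\label{app:low}

\begin{proof}[Proof of Lemma \ref{lem:geometry}]
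(a) By (\ref{eq:sum}), $|w_k|^2\ge c/K$ for every $k$. So
\[
\langle w,w-g(\alpha)w\rangle\ge\frac cK\sum_{k=1}^K(1-\cos k\alpha).
\]
If $|\alpha|\le\pi/K$, then $1-\cos k\alpha\ge2k^2\alpha^2/\pi^2$, and the right
side is at least $cK^2\alpha^2$. If $\pi/K<|\alpha|\le\pi$, the right side is at
least a positive constant, because
\[
\sum_{k=1}^K\cos k\alpha=\frac{\sin((K+\frac12)\alpha)}{2\sin(\alpha/2)}-\frac12
\le\frac{\pi}{2|\alpha|}\le\frac K2.
\]

(b) If $K|\alpha|\ge1$, use $\|z-g(\alpha)z\|\le2\|z\|$. Otherwise use
$\langle x,Jz\rangle=0$ and $\|g(\alpha)z-z-\alpha Jz\|\le K^2\alpha^2\|z\|/2$,
which follows from $|e^{is}-1-is|\le s^2/2$.

(c) Every angle is within $\pi/K^2$ of one of $K^2$ equally spaced angles, and
$\|g(\alpha)t-g(\alpha')t\|\le K|\alpha-\alpha'|\|t\|$. By (G2) and
$\E\|\eps\|\le\sqrt{2K}$,
\[
\E[W_t]\le\|t\|\Big(\sqrt{2\log(2K^2)}+\frac\pi K\sqrt{2K}\Big)
\le C\|t\|\sqrt{\log K}.\qedhere
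\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:separation}]
Since $F_{t/2}=F_t/2$, it is enough to find a template with $\|t\|\le2$. Let
$\rho=d(\theta,\theta')$, which we may assume is positive. After exchanging and
rotating the signals, we have $\|\theta'\|\ge\|\theta\|$ and
$\theta'=\theta+\rho v$ for a unit vector $v$. Then
\begin{equation}\label{eq:aligned}
\langle v,J\theta\rangle=0,\qquad\langle v,\theta\rangle\ge-\rho/2,\qquad
\langle v,\theta'\rangle\ge\rho/2.
\end{equation}
The equality holds because $\alpha=0$ minimizes $\|\theta'-g(\alpha)\theta\|^2$.
Each inequality restates $\|\theta'\|^2\ge\|\theta\|^2$. By Lemma
\ref{lem:geometry}(c) and the assumption on $\sigma$, every $t$ with $\|t\|\le2$
satisfies
\begin{equation}\label{eq:noise}
\sigma\,\E[W_t]\le\zeta\|\theta\|,\qquad\zeta=C/\sqrt{C_1}.
\end{equation}
The constants $C,c,\gamma$ in this proof do not depend on $C_1$, so we may make
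$\zeta$ as small as needed.

\medskip\noindent\textbf{Case 1: $\rho>\gamma\|\theta\|$.}
Take $t=\theta'/\|\theta'\|$. The maxima defining $h_t(\theta')$ and
$h_t(\theta)$ are both attained at $\alpha=0$. By (\ref{eq:aligned}) and
$\|\theta'\|\le C\|\theta\|$,
\[
h_t(\theta')-h_t(\theta)=\rho\langle v,t\rangle
\ge\frac{\rho^2}{2\|\theta'\|}\ge c\rho.
\]
For every $\eta$, (\ref{eq:noise}) gives
$|F_t(\eta)-h_t(\eta)|\le\sigma\E[W_t]\le\zeta\rho/\gamma$. Hence
$F_t(\theta')-F_t(\theta)\ge c\rho/2$ when $\zeta$ is small enough.

\medskip\noindent\textbf{Case 2: $\rho\le\gamma\|\theta\|$.}
Take $t=w+\gamma v$, where $w=\theta/\|\theta\|$. By (\ref{eq:aligned}) and the
skew-symmetry of $J$,
\[
\|t\|\le2,\qquad\langle v,t\rangle\ge\gamma/2,\qquad
\langle w,Jv\rangle=0,\qquad\langle v,Jt\rangle=0.
\]
Fix $\eps$, and let $\hat\alpha\in[-\pi,\pi]$ attain the maximum in
$h_t(\theta+\sigma\eps)$. Using this same angle in $h_t(\theta'+\sigma\eps)$, and
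then Lemma \ref{lem:geometry}(b), we get
\begin{equation}\label{eq:sameangle}
h_t(\theta'+\sigma\eps)-h_t(\theta+\sigma\eps)
\ge\rho\langle v,g(\hat\alpha)t\rangle
\ge\rho\big(\gamma/2-4q(\hat\alpha)\big).
\end{equation}
It remains to bound $q(\hat\alpha)$. Parts (a) and (b) of Lemma
\ref{lem:geometry} give
\[
\langle w,t-g(\hat\alpha)t\rangle
=\langle w,w-g(\hat\alpha)w\rangle+\gamma\langle w,v-g(\hat\alpha)v\rangle
\ge2\gamma\,q(\hat\alpha).
\]
On the other hand, $\hat\alpha$ does at least as well as the angle $0$, so
\[
\|\theta\|\,\langle w,t-g(\hat\alpha)t\rangle
\le\sigma\langle\eps,g(\hat\alpha)t-t\rangle\le2\sigma W_t.
\]
Thus $q(\hat\alpha)\le\sigma W_t/(\gamma\|\theta\|)$. Substitute this in
(\ref{eq:sameangle}), take expectations, and apply (\ref{eq:noise}). For
$\zeta\le\gamma^2/16$, the result is
\[
F_t(\theta')-F_t(\theta)\ge\rho\,(\gamma/2-4\zeta/\gamma)\ge\gamma\rho/4.
\qedhere
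\]
\end{proof}

\section{Proofs for the lower bounds}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:anchor}]
Fix $\alpha$, and let $s_j=r_j|e^{ij\alpha}-1|$. For $k\in I$, the triangle
inequality and the monotonicity of the magnitudes give
$s_k\le s_{\lfloor k/2\rfloor}+s_{\lceil k/2\rceil}$. Both indices on the right
lie in $\{1,\ldots,\lceil K/2\rceil\}$, and each index occurs at most four times
as $k$ varies. So $\sum_{k\in I}s_k^2\le8\sum_{j\notin I}s_j^2$, and
\[
\|g(\alpha)\theta-\theta\|^2\le9\sum_{j\notin I}s_j^2
\le9\|g(\alpha)\theta-\theta'\|^2.
\]
By the triangle inequality, $\|\theta-\theta'\|\le4\|g(\alpha)\theta-\theta'\|$
for every $\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:KL}]
Revealing the rotation can only increase the divergence. Hence
\[
\KL(p_\theta\|p_{\theta'})\le\frac{\|\theta-\theta'\|^2}{2\sigma^2}
\le\frac{r_k^2\phi^2}{\sigma^2},
\]
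which is the first of the two bounds.

For the second, we begin with the $\chi^2$ comparison used by
\citet{bandeira2020} and \citet{dou2024}. Let $\E_\alpha$ average over a uniform
angle, and let $\E_0$ average over pure noise $y=\sigma\eps$. The density of
$p_\theta$ relative to pure noise is
\[
\ell_\theta(y)=\E_\alpha
\exp\big(\langle y,g(\alpha)\theta\rangle/\sigma^2-\Lambda/2\big).
\]
By Jensen's inequality and $\E_\alpha[g(\alpha)]=0$, both $\ell_\theta$ and
$\ell_{\theta'}$ are at least $e^{-\Lambda/2}$. Put $\lambda_j=r_j^2/\sigma^2$.
Gaussian integration gives $\E_0[\ell_\theta\ell_{\theta'}]=G(\phi)$ and
$\E_0[\ell_\theta^2]=\E_0[\ell_{\theta'}^2]=G(0)$, where
\[
G(\phi)=\E_\alpha\exp\Big(\lambda_k\cos(k\alpha+\phi)
+\sum_{j\ne k}\lambda_j\cos j\alpha\Big).
\]
Since $\KL\le\chi^2$,
\begin{equation}\label{eq:chisq}
\KL(p_\theta\|p_{\theta'})
\le\E_0\left[\frac{(\ell_\theta-\ell_{\theta'})^2}{\ell_{\theta'}}\right]
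\le2e^{\Lambda/2}\big(G(0)-G(\phi)\big).
\end{equation}

We now express $G$ through Poisson variables. Let $X_j=X_j^+-X_j^-$, where all
$X_j^\pm$ are independent and Poisson with mean $\lambda_j/2$. Let
$V=\sum_{j\ne k}jX_j$. Since $e^{\lambda_j\cos s}=e^{\lambda_j}\E[e^{isX_j}]$,
averaging over $\alpha$ and taking real parts gives
\[
G(\phi)=e^\Lambda\,\E\big[\cos(\phi X_k)\,\one\{V=-kX_k\}\big].
\]
The variable $V$ is symmetric and independent of $X_k$, and
$\E[X_k^2]=\lambda_k$. Using $1-\cos s\le s^2/2$, we obtain
\begin{equation}\label{eq:Gdiff}
G(0)-G(\phi)\le\frac{e^\Lambda\phi^2\lambda_k}{2}\,\sup_{n\ge1}\P[V=nk].
\end{equation}

Let $m=nk$ with $n\ge1$. A Poisson variable $X$ of mean $\mu$ satisfies
$\E[X\psi(X)]=\mu\E[\psi(X+1)]$ for bounded $\psi$, as one sees by shifting the
index of summation. Applying this as in the recursion of \citet{panjer1981},
\[
m\,\P[V=m]=\E\big[V\one\{V=m\}\big]
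\le\sum_{j\ne k}j\,\E\big[X_j^+\one\{V=m\}\big]
=\sum_{j\ne k}\frac{j\lambda_j}{2}\,\P[V=m-j].
\]
Here $j\lambda_j\le\lambda_1+\cdots+\lambda_j\le\Lambda$. The values $m-j$ are
distinct, and none is zero, because $j\ne k$ and $j\le K<2k$. So the right side
is at most $(\Lambda/2)\P[V\ne0]$. Also
$\P[V\ne0]\le\sum_j\E[X_j^++X_j^-]=\Lambda$. As $m>K/2$, we conclude that
$\P[V=m]\le\Lambda^2/K$. Substituting in (\ref{eq:Gdiff}) and (\ref{eq:chisq})
gives $\KL(p_\theta\|p_{\theta'})\le\lambda_k\phi^2\Lambda^2e^{3\Lambda/2}/K$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bandeira et~al.(2020)]{bandeira2020}
A.~S. Bandeira, J.~Niles-Weed, and P.~Rigollet.
Optimal rates of estimation for multi-reference alignment.
\emph{Mathematical Statistics and Learning}, 2, 2020.

\bibitem[Bellare et~al.(1996)]{bellare1996}
M.~Bellare, D.~Coppersmith, J.~H{\aa}stad, M.~Kiwi, and M.~Sudan.
Linearity testing in characteristic two.
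\emph{IEEE Transactions on Information Theory}, 42, 1996.

\bibitem[Bendory et~al.(2018)]{bendory2018}
T.~Bendory, N.~Boumal, C.~Ma, Z.~Zhao, and A.~Singer.
Bispectrum inversion with application to multireference alignment.
\emph{IEEE Transactions on Signal Processing}, 66, 2018.

\bibitem[Birg\'e(1983)]{birge1983}
L.~Birg\'e.
Approximation dans les espaces m\'etriques et th\'eorie de l'estimation.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 65, 1983.

\bibitem[Birg\'e(2006)]{birge2006}
L.~Birg\'e.
Model selection via testing: an alternative to (penalized) maximum likelihood
estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42, 2006.

\bibitem[Blum et~al.(1993)]{blum1993}
M.~Blum, M.~Luby, and R.~Rubinfeld.
Self-testing/correcting with applications to numerical problems.
\emph{Journal of Computer and System Sciences}, 47, 1993.

\bibitem[Boucheron et~al.(2013)]{blm2013}
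S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Cahill et~al.(2022)]{cahill2022}
J.~Cahill, J.~W. Iverson, D.~G. Mixon, and D.~Packer.
Group-invariant max filtering. arXiv:2205.14039, 2022.

\bibitem[Cai and Zhou(2012)]{cai2012}
T.~T. Cai and H.~H. Zhou.
Optimal rates of convergence for sparse covariance matrix estimation.
\emph{Annals of Statistics}, 40, 2012.

\bibitem[Doss et~al.(2023)]{doss2023}
N.~Doss, Y.~Wu, P.~Yang, and H.~H. Zhou.
Optimal estimation of high-dimensional Gaussian location mixtures.
\emph{Annals of Statistics}, 51, 2023.

\bibitem[Dou et~al.(2024)]{dou2024}
Z.~Dou, Z.~Fan, and H.~H. Zhou.
Rates of estimation for high-dimensional multireference alignment.
\emph{Annals of Statistics}, 52:261--284, 2024.
Numbering and length refer to arXiv:2205.01847.

\bibitem[Gowers and Hatami(2017)]{gowers2017}
W.~T. Gowers and O.~Hatami.
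Inverse and stability theorems for approximate representations of finite groups.
\emph{Sbornik: Mathematics}, 208, 2017.

\bibitem[Janson(1997)]{janson1997}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Le~Cam(1973)]{lecam1973}
L.~Le~Cam. Convergence of estimates under dimensionality restrictions.
\emph{Annals of Statistics}, 1, 1973.

\bibitem[Lugosi and Mendelson(2020)]{lugosi2020}
G.~Lugosi and S.~Mendelson. Risk minimization by median-of-means tournaments.
\emph{Journal of the European Mathematical Society}, 22, 2020.

\bibitem[Nemirovsky and Yudin(1983)]{nemirovsky1983}
A.~S. Nemirovsky and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Panjer(1981)]{panjer1981}
H.~H. Panjer. Recursive evaluation of a family of compound distributions.
\emph{ASTIN Bulletin}, 12, 1981.

\bibitem[Perry et~al.(2019)]{perry2019}
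A.~Perry, J.~Weed, A.~S. Bandeira, P.~Rigollet, and A.~Singer.
The sample complexity of multireference alignment.
\emph{SIAM Journal on Mathematics of Data Science}, 1, 2019.

\bibitem[Qaddura(2024)]{qaddura2024}
Y.~Qaddura. A max filtering local stability theorem with application to weighted
phase retrieval and cryo-EM. arXiv:2403.14042, 2024.

\bibitem[Romanov et~al.(2021)]{romanov2021}
E.~Romanov, T.~Bendory, and O.~Ordentlich.
Multi-reference alignment in high dimensions: sample complexity and phase
transition. \emph{SIAM Journal on Mathematics of Data Science}, 3, 2021.

\bibitem[Skof(1983)]{skof1983}
F.~Skof. Sull'approssimazione delle applicazioni localmente $\delta$-additive.
\emph{Atti della Accademia delle Scienze di Torino}, 117, 1983.

\bibitem[Zheng and Zhang(2026)]{zheng2026}
R.~Zheng and K.~Zhang. Two sharp thresholds in cyclic multireference alignment:
shift recovery and SDP tightness. arXiv:2612.24913, 2026.

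\end{thebibliography}

\end{document}
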